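\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}[teo]{Proposition}
\newtheorem{lem}[teo]{Lemma}
\newtheorem{cor}[teo]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[teo]{Definition}
\newtheorem{oss}[teo]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{Step-Uniform Lipschitzian Estimates and Error Bounds for Dynamic Programming with Almost Sure State Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the dynamic programming algorithm with time step $h$ for a controlled, possibly degenerate diffusion which must stay almost surely in a set defined by Lipschitz inequalities. The horizon is finite and the disturbance is bounded. The coefficients, the running reward and the control sets are bounded and Lipschitz. At every boundary point, some control switches the noise off and points uniformly inward.

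For a utility with bounded Lipschitz gradient, we prove that the discrete value functions are Lipschitz up to an additive term $O(\sqrt h)$, with a constant independent of the number of steps. We deduce two-sided error bounds with respect to the continuous-time problem with relaxed controls. The error is $O(\sqrt h\log(1/h))$ if the law of the disturbance is invariant under orthogonal maps, as for a single coin toss. It is $O(h^{1/4})$ for symmetric laws and $O(h^{1/6})$ in general. No choice of the disturbance guarantees an order above $1/2$, even when the data and the limit value function are smooth. For a merely Lipschitz utility we obtain the square roots of these error bounds.

The last section treats a frictionless asset-liability problem with a solvency constraint.
\end{abstract}

\begin{quote}\small
{\bf Key words.} Stochastic optimal control, dynamic programming, state constraints, Lipschitz regularity, error estimates.\\
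{\bf AMS subject classifications.} 49L20, 49N60, 93E20, 65M15.
\end{quote}

\bigskip

A controlled diffusion which must remain in a closed set $K$ has a natural discrete-time approximation. One replaces the Brownian increments by a bounded disturbance, and allows at each step only those controls which keep the next state in $K$ for every outcome. We ask how far the value $J_k$ computed by the dynamic programming (DP) algorithm then lies from the value $V$ of the continuous-time problem.

Papi and Sbaraglia \cite{PS} impose a regulatory constraint in this way in their asset-allocation model. They bound the Lipschitz constant of $J_k$ through the Hausdorff regularity of the admissible control sets, and they name a priori error estimates as their motivation. Their bound is a product with one factor for each step. These factors need not approach $1$ when the time step $h$ tends to zero: in the example of Section \ref{s:fin} they are at least of order $h^{-1/2}$. An error estimate calls for a bound which does not depend on the number of steps.

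We prove such a bound, and the error estimate. Our hypotheses are (H1)--(H3) of Section \ref{s:dp}: bounded Lipschitz data, a noise-free inward control at each boundary point, and a bounded normalized disturbance. The set $K$ may have corners, the control set may depend on the state, and neither ellipticity nor convexity is required. The value $V$ is defined with relaxed controls. If the utility $g$ has a bounded Lipschitz gradient and $h$ is small, then
\[
|J_k(x)-J_k(x')|\le C\big(|x-x'|+\sqrt h\big).
\]
If moreover the moments of the disturbance up to order $q\ge2$ are invariant under orthogonal maps, then
\[
|J_k(x)-V(kh,x)|\le C\,q\,h^{\frac12-\frac1{q+1}},
\]
where $C$ does not depend on $q$. For the binomial scheme driven by one Brownian motion, this gives $O(\sqrt h\log(1/h))$. In any dimension the same bound holds for a suitable finite disturbance depending on $h$. We also show that the constraint alone can produce an error of order $\sqrt h$.

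In continuous time, inward conditions of this kind go back to Katsoulakis \cite{Ka} and to Ishii and Loreti \cite{IL}, who extended the deterministic theory of Soner \cite{So}; see also \cite{BN}. Lipschitz and H\"older estimates for the continuous-time value are proved in \cite{IL}. Error estimates under state constraints are available for deterministic systems \cite{CF}. For diffusions, \cite{BPZ} replaces the constrained problem by an unconstrained level-set problem, and \cite{PRR} obtains rates in bounded domains with Dirichlet data. We know of no earlier rate for the DP algorithm with controlled diffusion and almost sure state constraints. For comparison, the two-sided bounds of \cite{JPR,PR}, which concern unconstrained problems with a Lipschitz utility, have order $1/4$ in $h$.

The proof has two parts. In the first, an admissible trajectory imitates a slightly inadmissible one. Near the boundary it uses the inward control, while the other trajectory waits. The idea of a delay is Soner's. We control the accumulated delay by a Lyapunov function, related to the test function of \cite{IL}, which loses only a factor $1+Ch$ per step.

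The second part starts from Krylov's method of shaking the coefficients and mollifying \cite{Kr}, applied to the scheme as well as to the equation, as in \cite{BJ}. Matching higher moments of the disturbance was used in \cite{PR} to improve one side of the error. Here we write the main part of the consistency error as a correction of the mollifier. The corrected mollifier is almost nonnegative, so this part of the error costs almost nothing, on either side.

We do not know whether the logarithm can be removed. We do not claim that the orders obtained for fixed $q$, or for a merely Lipschitz utility, are optimal.

Section \ref{s:dp} describes the algorithm, Section \ref{s:ct} the continuous-time problem, and Section \ref{s:not} collects notation. The Lipschitzian estimate is proved in Section \ref{s:lip} and the error estimate in Section \ref{s:err}. Section \ref{s:opt} contains the lower bound and two examples on the hypotheses. Section \ref{s:fin} gives a financial application.

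\section{The Dynamic Programming Algorithm}\label{s:dp}

Let $c_1,\dots,c_j:\R^m\to\R$ be Lipschitz functions, normalized to have constant at most $1$. We put
\[
c=\max_i c_i,\qquad K=\{x\in\R^m:\ c(x)\le0\},
\]
and suppose $K\neq\emptyset$. At $x\in K$ the control $u$ ranges over a compact set $U(x)$. It determines a drift $b(x,u)\in\R^m$, a volatility $\sigma(x,u)\in\R^{m\times d}$ and a running reward $\ell(x,u)\in\R$. Only the set
\[
F(x)=\{(b(x,u),\sigma(x,u),\ell(x,u)):\ u\in U(x)\}
\]
matters, and we call its elements $p=(b,\sigma,\ell)$ controls as well. All norms are Euclidean, $B(x,r)$ is an open ball, and $d_H$ is the Hausdorff distance. We assume that there are $M\ge1$ and $\eta\in(0,1]$ with the following properties.

\begin{description}
\item[(H1)] For $x,y\in K$, the set $F(x)$ is nonempty and compact, its elements satisfy $|p|\le M$, and $d_H(F(x),F(y))\le M|x-y|$.
\item[(H2)] For every $z\in\partial K$ there is a control $(b,0,\ell)\in F(z)$ such that $\nabla c\cdot b\le-\eta$ almost everywhere in $B(z,\eta)$.
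\item[(H3)] The disturbance $\xi\in\R^d$ satisfies $\E\xi=0$, $\E\xi\xi^T=I$ and $|\xi|\le M$.
\end{description}

Hypothesis (H1) holds if $U$ is nonempty-valued and $d_H$-Lipschitz, which is the property studied in \cite{PS}, and $b,\sigma,\ell$ are bounded and Lipschitz. When the $c_i$ have uniformly continuous gradients, a sufficient condition for (H2) is the following: for some $\eta_0>0$, each $z\in\partial K$ has a noise-free control with $\nabla c_i(z)\cdot b\le-\eta_0$ whenever $c_i(z)\ge-\eta_0$. The gradients need not be linearly independent.

Fix $T>0$ and $h=T/N\le1$. One step with the control $p$ moves the state by
\[
\Delta(p)=hb+\sqrt h\,\sigma\xi,
\]
with an independent copy of $\xi$ at each step. Thus $|\Delta(p)|\le R\sqrt h$, where $R=3M^2$. The admissible controls at $x\in K$ are
\[
F_h(x)=\{p\in F(x):\ x+\Delta(p)\in K\ \text{a.s.}\}.
\]
Given a Lipschitz utility $g:\R^m\to\R$, the DP algorithm is
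\begin{equation}\label{DP}
J_N=g,\qquad J_k(x)=\max_{p\in F_h(x)}\big\{h\ell+\E J_{k+1}(x+\Delta(p))\big\},\quad x\in K.
\end{equation}
We write $J_k^h$ when the step varies. Outside the boundary layer
\[
\Sigma_h=\{y\in K:\ \dist(y,\partial K)\le R\sqrt h\}
\]
every control is admissible. Inside it we use the following \emph{safe control}.

\begin{lem}\label{safe}
Let $MR\sqrt h\le\eta/4$. There is a Borel map $y\mapsto p^0(y)=(b^0,\sigma^0,\ell^0)\in F(y)$ on $\Sigma_h$ such that $|\sigma^0|\le MR\sqrt h$ and
\begin{equation}\label{safe1}
\nabla c\cdot b^0\le-\frac\eta2\ \text{ a.e. in }B(y,\eta/2),\qquad c\big(y+\Delta(p^0)\big)\le-\frac{\eta h}2\ \text{ a.s.}
\end{equation}
\end{lem}

\begin{proof}
Let $z$ be a point of $\partial K$ nearest to $y$, and $\delta=|y-z|$. By (H1), $F(y)$ contains a control within $M\delta$ of the one which (H2) provides at $z$. This control satisfies $|\sigma^0|\le M\delta$ and the first inequality in (\ref{safe1}). These two conditions define a closed set of pairs $(y,p)$, so there is a Borel selection.

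Since $|\sqrt h\,\sigma^0\xi|\le M^2\sqrt h\,\delta\le\delta$, the point $y'=y+\sqrt h\,\sigma^0\xi$ lies in $K$. For a Lipschitz function on a ball, an almost everywhere bound on a directional derivative can be integrated along every segment, as one sees by mollifying. Hence $c(y'+hb^0)\le c(y')-\eta h/2$.
\end{proof}

For small $h$, therefore, $F_h$ has nonempty compact values and a closed graph. By backward induction the functions $J_k$ are upper semicontinuous, and the maxima in (\ref{DP}) are attained by Borel feedbacks \cite[Proposition 7.33]{BS}.

\section{The Continuous-Time Problem}\label{s:ct}

Let $\overline F(x)$ be the convex hull of $\{(b,\sigma\sigma^T,\ell):(b,\sigma,\ell)\in F(x)\}$. An \emph{admissible process} from $(t,x)\in[0,T]\times K$ is a process
\[
X_s=x+\int_t^s b_r\,dr+Z_s,\qquad t\le s\le T,
\]
on some filtered probability space, with $X_s\in K$ for all $s$ almost surely. Here $Z$ is a continuous martingale with $Z_t=0$ and $d\langle Z\rangle_s=a_s\,ds$, and $(b_s,a_s,\ell_s)$ is progressively measurable and belongs to $\overline F(X_s)$ for a.e.\ $s$. The value function is
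\begin{equation}\label{V}
V(t,x)=\sup\E\Big[\int_t^T\ell_s\,ds+g(X_T)\Big],
\end{equation}
where the supremum is over admissible processes. This is the weak formulation, with relaxed controls, of the problem of controlling $dX=b(X,u)\,ds+\sigma(X,u)\,dW$ under the constraints $u\in U(X)$ and $X\in K$.

We need one qualitative fact, which follows from the weak convergence method \cite{KD}.

\begin{prop}\label{weak}
Fix the law of $\xi$. Admissible processes exist from every $(t,x)\in[0,T]\times K$, and
\[
\limsup_{h\to0}J^h_{\lfloor t/h\rfloor}(x)\le V(t,x).
\]
\end{prop}

\begin{proof}
Take an optimal chain for (\ref{DP}) which starts from $x$ at step $\lfloor t/h\rfloor$. Let $X^h$, $Z^h$ and $I^h$ be the linear interpolations of the chain, of the partial sums of $\sqrt h\,\sigma\xi$, and of the partial sums of $h(b,\sigma\sigma^T,\ell)$. The $I^h$ are uniformly Lipschitz, and $\E|Z^h_s-Z^h_{s'}|^4\le C|s-s'|^2$. So the triples are tight. Along a sequence which realizes the upper limit, we may assume that they converge in law on $[t,T]$ to $(X,Z,I)$, where $I=(I^b,I^a,I^\ell)$.

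The process $X=x+I^b+Z$ stays in the closed set $K$. By uniform integrability, $Z$ and $ZZ^T-I^a$ are martingales in the filtration of $(X,Z,I)$, and the expected rewards converge to $\E[I^\ell_T+g(X_T)]$. The support function of $\overline F(x)$ is Lipschitz in $x$. Hence, for every vector $\lambda$ and all $s<s'$, we obtain in the limit
\[
\lambda\cdot(I_{s'}-I_s)\le\int_s^{s'}\max_{v\in\overline F(X_r)}\lambda\cdot v\;dr .
\]
It follows that $\dot I_s\in\overline F(X_s)$ for a.e.\ $s$, so $X$ is admissible.
\end{proof}

\section{Main Notations and Definitions}\label{s:not}

\begin{enumerate}
\item Hypotheses (H1)--(H3) are in force unless we say otherwise. The letters $C,C_1,C_2,\kappa,h_0$ denote positive constants which depend only on $m,d,M,\eta,T$. In particular they do not depend on $h$, on $g$, or on the law of $\xi$. The value of $C$ may change from line to line. We take $h_0\le1/4$ small enough for Lemma \ref{safe}.
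\item If $g$ has a bounded Lipschitz gradient, we put $G=\max\{1,\Lip(g),\Lip(\nabla g)\}$.
\item For a fixed control $p$, we use the operators with constant coefficients
\begin{align*}
L^p\varphi&=\partial_t\varphi+b\cdot\nabla_x\varphi+\tfrac12\tr(\sigma\sigma^T\nabla_x^2\varphi),\\
L_h^p\varphi(t,x)&=h^{-1}\big[\E\varphi(t+h,x+\Delta(p))-\varphi(t,x)\big].
\end{align*}
The space-time increment $(h,\Delta(p))$ also has length at most $R\sqrt h$.
\end{enumerate}

\begin{Def}
Let $q\ge2$ be an integer. The disturbance is \emph{isotropic of order $q$} if $\xi$ and $O\xi$ have the same moments up to order $q$, for every orthogonal matrix $O$.
\end{Def}

Every disturbance satisfying (H3) is isotropic of order $2$. A symmetric one is isotropic of order $3$, and of every order if $d=1$.

\begin{Def}\label{enl}
For $\eps>0$ let $K^\eps=\{x:\dist(x,K)\le\eps\}$. For $x\in K^\eps$, let $F_h^\eps(x)$ be the set of controls $p$ such that
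\[
p\in F(y)\ \text{ for some }y\in K\text{ with }|y-x|\le\eps,\qquad x+\Delta(p)\in K^\eps\ \text{ a.s.}
\]
The \emph{enlarged algorithm} is
\[
W_0=g,\qquad W_{j+1}(x)=\max_{p\in F_h^\eps(x)}\big\{h\ell+\E W_j(x+\Delta(p))\big\},\quad x\in K^\eps .
\]
The index $j$ counts the remaining steps. We write $W_j^{h,\eps}$ when needed.
\end{Def}

If $y\in K$ and $|x-y|\le\eps$, then $F_h(y)\subset F_h^\eps(x)$. So $F_h^\eps$ has nonempty compact values and a closed graph, and optimal Borel feedbacks exist as before. Taylor's formula gives $|\E g(x+\Delta(p))-g(x)|\le CGh$. Therefore
\begin{equation}\label{apriori}
|J_k-g|\le CG(N-k)h\ \text{ on }K,\qquad |W_j-g|\le CGjh\ \text{ on }K^\eps .
\end{equation}
Similarly $|V-g|\le CG$, by It\^o's formula applied to mollifications of $g$.

\section{The Lipschitz Regularity of the Value Function}\label{s:lip}

\begin{teo}\label{LIP}
Assume (H1)--(H3), let $h\le h_0$, and let $g$ have a bounded Lipschitz gradient. Then, for $x,x'\in K$ and $0\le k,k'\le N$,
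\[
|J_k(x)-J_{k'}(x')|\le CG\big(|x-x'|+|k-k'|h+\sqrt h\big).
\]
\end{teo}

Some additive term is unavoidable, because $J_k$ may be discontinuous; see Section \ref{s:opt}. Theorem \ref{LIP} follows from a stronger statement, in which the initial point, the horizon, the coefficients and the constraint are perturbed together.

\begin{teo}\label{STAB}
Under the hypotheses of Theorem \ref{LIP}, let $\eps\ge\sqrt h$, $y\in K$ and $|x-y|\le\eps$. If $0\le k\le N$ and $0\le(j-N+k)h\le3\eps$, then
\[
|W^{h,\eps}_j(x)-J_k(y)|\le CG\eps .
\]
\end{teo}

\begin{proof}[Proof of Theorem \ref{LIP}]
Take $\eps=|x-x'|+|k-k'|h+\sqrt h$ and $j=N-\min(k,k')$. By Theorem \ref{STAB}, both $J_k(x)$ and $J_{k'}(x')$ are within $CG\eps$ of $W_j(x)$.
\end{proof}

To prove Theorem \ref{STAB} we need a substitute for the distance between two trajectories. It must grow slowly when they use similar controls, and decrease at a fixed rate when one of them uses the safe control.

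\begin{lem}\label{LYAP}
Let $r=\eta/10$, $h\le h_0$ and $\eps\ge\sqrt h$. There is a continuous function $\Phi$ on $\R^m\times\R^m$ with the following properties, where $\varrho=|x-y|+\eps$ and $\omega,\omega'$ are random vectors.
\begin{description}
\item[(a)] $\varrho/2\le\Phi(x,y)\le C\varrho$.
\item[(b)] If $|\E\omega|\le Mh$, $|\omega|\le R\sqrt h$, $|\E(\omega'-\omega)|\le Mh\varrho$ and $|\omega'-\omega|\le R\sqrt h\,\varrho$, then
\[
\E\Phi(x+\omega,y+\omega')\le(1+Ch)\Phi(x,y).
\]
\item[(c)] If $x\in K^\eps$, $y\in\Sigma_h$, $|x-y|<r$, $\E\omega'=hb^0(y)$ and $|\omega'|\le R^2h$, then
\[
\E\Phi(x,y+\omega')\le\Phi(x,y)-\kappa h .
\]
\end{description}
\end{lem}

We first show how the lemma is used.

\begin{proof}[Proof of Theorem \ref{STAB}]
Put $n=N-k$.

\emph{Lower bound for $W_j$.} Run an optimal chain for $J_k(y)$, and continue it for $j-n$ further steps with admissible controls. Its translate by $x-y$ is admissible for the enlarged algorithm. The translation changes the reward by at most $G\eps$, and the additional steps change its expectation by at most $CG(j-n)h$. Hence $W_j(x)\ge J_k(y)-CG\eps$.

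\emph{The coupling.} We construct a leader $x_l\in K^\eps$ and a follower $y_l\in K$, with $x_0=x$ and $y_0=y$. Let $i_l\le l$ be the number of moves made by the leader before step $l$, and let $\tau_l=(l-i_l)h$ be the delay. We stop at the first index $\nu$ such that $\nu=n$ or $|x_\nu-y_\nu|\ge r$. For $l<\nu$ there are two cases.
\begin{itemize}
\item If $y_l\in\Sigma_h$, the follower uses $p^0(y_l)$ and the leader does not move.
\item If $y_l\notin\Sigma_h$, the leader uses its optimal control $p$ for $W_{j-i_l}(x_l)$. The follower uses a point $p'$ of $F(y_l)$ nearest to $p$, chosen in a Borel way. Both are driven by the same disturbance.
\end{itemize}
The follower's control is admissible in both cases. In the second case, (H1) and Definition \ref{enl} give $|p-p'|\le M\varrho_l$, where $\varrho_l=|x_l-y_l|+\eps$.

Lemma \ref{LYAP}(c) applies in the first case and Lemma \ref{LYAP}(b) in the second. Thus, before $\nu$, one step multiplies $\Phi(x_l,y_l)+\kappa\tau_l$ by at most $1+Ch$ in conditional expectation. With (a), we obtain
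\begin{equation}\label{gron}
\E\big[\varrho_{l\wedge\nu}+\tau_{l\wedge\nu}\big]\le C\eps,\qquad 0\le l\le n.
\end{equation}

\emph{Upper bound for $W_j$.} The leader acts optimally and the follower acts admissibly. Their running rewards differ by at most $Mh$ in the first case and by at most $Mh\varrho_l$ in the second. The two recursions and optional stopping give
\[
W_j(x)-J_k(y)\le\E\Big[M\tau_\nu+Mh\sum_{l<\nu}\varrho_l+W_{j-i_\nu}(x_\nu)-J_{k+\nu}(y_\nu)\Big].
\]
We have $(j-i_\nu)h=(j-n)h+(n-\nu)h+\tau_\nu$. Hence, by (\ref{apriori}),
\[
W_{j-i_\nu}(x_\nu)-J_{k+\nu}(y_\nu)\le CG\big(\varrho_\nu+\tau_\nu+(n-\nu)h\big).
\]
Finally $(n-\nu)h\le T\varrho_\nu/r$, because $\varrho_\nu\ge r$ when $\nu<n$. The assertion now follows from (\ref{gron}).
\end{proof}

\begin{proof}[Proof of Lemma \ref{LYAP}]
\emph{Construction.} Let $\{\chi_\alpha\}$ be a smooth partition of unity on $\R^m$, with supports in balls $B(a_\alpha,r)$ centred on a lattice and with uniformly bounded $C^2$ norms. Let $E_\alpha$ be the closed convex hull of the essential range of $\nabla c$ on $B(a_\alpha,3r)$. Its elements have norm at most $1$, and
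\begin{equation}\label{mv}
c(y)-c(x)\le\max_{\pi\in E_\alpha}\pi\cdot(y-x)\qquad\text{for }x,y\in B(a_\alpha,3r).
\end{equation}
Put $\theta=\eta/(4M)$ and $\Lambda=64M/(\eta\theta)$. Let $\widehat E_\alpha$ be the closed $\theta$-neighborhood of $E_\alpha\times\{0\}$ in $\R^{m+1}$. Its elements have norm at most $2$. Let $P_\alpha$ be the projection onto the closed convex cone $\mathcal C_\alpha$ generated by $\widehat E_\alpha$. We define
\[
\Psi_\alpha(v)=\big(|v|^2+\Lambda|P_\alpha v|^2\big)^{1/2},\qquad \Phi(x,y)=\sum_\alpha\chi_\alpha(x)\Psi_\alpha(v),
\]
where, in the second formula and below,
\[
v=\Big(y-x,\ \frac{2(R+1)}{\theta}\,\eps\Big)\in\R^{m+1}.
\]
Property (a) is clear.

The function $\frac12|P_\alpha v|^2$ has the $1$-Lipschitz gradient $P_\alpha v$. Hence $\Psi_\alpha$ is Lipschitz with constant $\sqrt{1+\Lambda}$, and $\nabla\Psi_\alpha=(v+\Lambda P_\alpha v)/\Psi_\alpha$. By the concavity of the square root,
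\begin{equation}\label{tay}
\Psi_\alpha(v+w)\le\Psi_\alpha(v)+\nabla\Psi_\alpha(v)\cdot w+\frac{(1+\Lambda)|w|^2}{2|v|}\qquad\text{for all }w.
\end{equation}

\emph{Proof of (b).} Let $\delta\chi_\alpha$ and $\delta\Psi_\alpha$ be the increments of $\chi_\alpha(x)$ and $\Psi_\alpha(v)$. The hypotheses and (\ref{tay}) give
\[
|\E\,\delta\chi_\alpha|\le Ch,\quad|\delta\chi_\alpha|\le C\sqrt h,\quad \E\,\delta\Psi_\alpha\le Ch\varrho,\quad|\delta\Psi_\alpha|\le C\sqrt h\,\varrho .
\]
The increment of $\Phi$ is $\sum_\alpha(\chi_\alpha\,\delta\Psi_\alpha+\Psi_\alpha\,\delta\chi_\alpha+\delta\chi_\alpha\,\delta\Psi_\alpha)$. Only the boundedly many $\alpha$ with $|a_\alpha-x|\le r+R\sqrt h$ contribute. So the expected increment is at most $Ch\varrho$, and (b) follows from (a).

\emph{Proof of (c).} Fix $\alpha$ with $\chi_\alpha(x)\ne0$, and put $\hat b=(b^0(y),0)$. Then $x,y\in B(a_\alpha,3r)\subset B(y,\eta/2)$. By (\ref{safe1}) and the choice of $\theta$, every $\pi\in\widehat E_\alpha$ satisfies $\pi\cdot\hat b\le-\eta/4$. Consequently
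\begin{equation}\label{cone}
w\cdot\hat b\le-\frac\eta8|w|\qquad\text{for all }w\in\mathcal C_\alpha .
\end{equation}
Since $c=0$ on $\partial K$, we have $c(y)\ge-R\eps$. Also $c(x)\le\eps$. Thus $c(y)-c(x)\ge-\theta|v|/2$. Using (\ref{mv}), we find
\[
|P_\alpha v|=\max_{w\in\mathcal C_\alpha,\ |w|\le1}w\cdot v\ \ge\ \frac12\max_{\pi\in\widehat E_\alpha}\pi\cdot v\ \ge\ \frac{c(y)-c(x)+\theta|v|}2\ \ge\ \frac\theta4|v| .
\]
We apply (\ref{cone}) to $w=P_\alpha v$ and obtain
\[
\nabla\Psi_\alpha(v)\cdot\hat b\le\Big(M-\frac{\Lambda\eta\theta}{32}\Big)\frac{|v|}{\Psi_\alpha(v)}\le-\frac M{\sqrt{1+\Lambda}}=:-2\kappa .
\]
By (\ref{tay}) and $|v|\ge\sqrt h$, the expected increment of $\Phi$ is at most $-2\kappa h+Ch^{3/2}$. This is at most $-\kappa h$ if $h_0$ is small.
\end{proof}

\section{The Error Estimate}\label{s:err}

\begin{teo}\label{ERR}
Assume (H1)--(H3), let $h\le h_0$, and let $g$ have a bounded Lipschitz gradient. If $\xi$ is isotropic of order $q\ge2$, then the relaxed value function (\ref{V}) satisfies
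\[
\sup_{0\le k\le N,\ x\in K}|J_k(x)-V(kh,x)|\le CG\,e_q(h),\qquad e_q(h)=q\,h^{\frac12-\frac1{q+1}} .
\]
The constant $C$ does not depend on $q$.
\end{teo}

The cases $q=2$ and $q=3$ give the orders $1/6$ and $1/4$.

For computations one also discretizes the state. Given a cubic grid, let $\mathcal R(y)$ be the random vertex of the cell containing $y$, chosen with the weights of multilinear interpolation. Then $\E\mathcal R(y)=y$. The \emph{grid algorithm} is (\ref{DP}) on the grid points of $K$, with $x+\Delta(p)$ replaced by $\mathcal R(x+\Delta(p))$ in the recursion and in the definition of $F_h$.

\begin{cor}\label{COR}
Assume (H1)--(H3) and $h\le h_0$. In (i) and (ii), let $g$ have a bounded Lipschitz gradient.
\begin{description}
\item[(i)] If the law of $\xi$ is invariant under orthogonal maps, the error in Theorem \ref{ERR} is at most $CG\sqrt h\log(1/h)$. For every $d$, the same bound holds for a suitable law, depending on $h$, with at most $C(\log(1/h))^{d-1}$ atoms.
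\item[(ii)] Theorem \ref{ERR} and (i) also hold for the grid algorithm, at the grid points of $K$, if the cells have diameter at most $\eta h/2$.
\item[(iii)] If $g$ is only Lipschitz, $\xi$ is isotropic of order $q$ and $e_q(h)\le1$, the error is at most $C(1+\Lip(g))\,e_q(h)^{1/2}$.
\end{description}
\end{cor}

\begin{proof}[Proof of Corollary \ref{COR}]
(i) Take $q=\lceil\log(1/h)\rceil$, so that $h^{-1/(q+1)}\le e$. On the sphere $|\xi|=\sqrt d$, the polynomials of degree at most $q$ form a space of dimension at most $Cq^{d-1}$. By Carath\'eodory's theorem, some law with at most $Cq^{d-1}$ atoms on this sphere has the same moments up to order $q$ as the uniform law.

(ii) Rounding adds to each step a conditionally centred vector of length at most $\eta h/2$. Steps still have length at most $R\sqrt h$. The safe control remains admissible by (\ref{safe1}), and (\ref{apriori}) remains true. Repeat the coupling in the proof of Theorem \ref{STAB} with $x=y$, $j=n$ and $\eps=\sqrt h$, taking either of the two algorithms as leader and the other as follower. The increments still satisfy the hypotheses of Lemma \ref{LYAP}(b),(c). So the two values differ by at most $CG\sqrt h$.

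(iii) Mollify $g$ at scale $\lambda=e_q(h)^{1/2}$. This changes $J_k$ and $V$ by at most $\lambda\Lip(g)$, and the new utility has $G\le C(1+\Lip(g))/\lambda$.
\end{proof}

The proof of Theorem \ref{ERR} rests on the next lemma. It says that a single mollifier turns discrete supersolutions into approximate continuous ones, and conversely. The mollifier must have compact support, because the enlarged algorithm is defined only near $K$.

\begin{lem}\label{TRANS}
There is a constant $C_1\ge R$ with the following property. Let $\xi$ be isotropic of order $q\ge2$, put
\begin{equation}\label{eps}
n=2q+2,\qquad \eps=C_1n\,h^{\frac12-\frac1{q+1}},
\end{equation}
and suppose $\eps\le1$. Let $\rho$ be the probability density on $\R^{1+m}$ proportional to $(1-|z|^2/\eps^2)_+^n$. Let $|p|\le M$ and $A\ge h$. Let $w$ be a Borel function which differs from a constant by at most $A$, a.e.\ in a ball $B(z_0,2\eps)$, and put $\varphi=w*\rho$.
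\begin{description}
\item[(A)] If $L^p_hw+\ell\le0$ a.e.\ in $B(z_0,\eps)$, then $L^p\varphi(z_0)+\ell\le CA$.
\item[(B)] If $L^pw+\ell\le0$ in the sense of distributions in $B(z_0,2\eps)$, then $L_h^p\varphi(z_0)+\ell\le CA$.
\end{description}
\end{lem}

We deduce the theorem, and then prove the lemma.

\begin{proof}[Proof of Theorem \ref{ERR}]
Let $\eps$ be given by (\ref{eps}), so that $\eps\le Ce_q(h)$. We may suppose $\eps\le1$, since $|J_k-V(kh,\cdot)|\le CG$ in any case.

\emph{Construction of supersolutions.} Let $\Omega$ be the open $2\eps$-neighborhood of $[0,T]\times K$. For any step $h'=T/N'\le h$, define on $\Omega$
\[
w^{h'}(t,x)=W^{h',2\eps}_{j(t)}(x),\qquad j(t)=\lceil(T+3\eps-t)/h'\rceil .
\]
Fix $z_0=(t_0,x_0)\in[0,T]\times K$, and let $k=\lfloor t_0/h'\rfloor$. If $|t-t_0|<2\eps$, then $0\le(j(t)-N'+k)h'\le6\eps$. So Theorem \ref{STAB} gives
\begin{equation}\label{osc}
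\big|w^{h'}-J^{h'}_{\lfloor t_0/h'\rfloor}(x_0)\big|\le A\quad\text{in }B(z_0,2\eps),
\end{equation}
where $A=CG\eps\ge h$. Moreover $j(t+h')=j(t)-1$. A control $p\in F(x_0)$ is admissible for the enlarged algorithm as long as the step stays in $B(z_0,2\eps)$. Therefore
\begin{equation}\label{super}
L^p_{h'}w^{h'}+\ell\le0\quad\text{in }B(z_0,2\eps-R\sqrt{h'}),\quad\text{for all }p\in F(x_0).
\end{equation}
This ball contains $B(z_0,\eps)$.

\emph{Upper bound for $V$.} Let $\varphi=w^h*\rho$. This function is $C^2$ near $[0,T]\times K$. By (\ref{osc}), it has a bounded gradient on $[0,T]\times K$, and there it satisfies $|\varphi(t,x)-J_{\lfloor t/h\rfloor}(x)|\le A$. In particular $g\le\varphi(T,\cdot)+A$ on $K$.

Lemma \ref{TRANS}(A) gives $L^p\varphi(t,x)+\ell\le CA$ for all $(t,x)\in[0,T]\times K$ and $p\in F(x)$. The left side is affine in $(b,\sigma\sigma^T,\ell)$, so the inequality extends to $\overline F(x)$. It\^o's formula along an admissible process yields $V\le\varphi+CA$. Hence
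\begin{equation}\label{half}
V(t,x)\le J^h_{\lfloor t/h\rfloor}(x)+CG\,e_q(h)\qquad\text{on }[0,T]\times K.
\end{equation}

\emph{Upper bound for $J_k$.} Inequality (\ref{half}) holds for every small step $h'$, with $q=2$. Together with Proposition \ref{weak}, it shows that $J^{h'}_{\lfloor t/h'\rfloor}(x)\to V(t,x)$ as $h'\to0$.

Now keep $h$ and $\eps$ fixed. By (\ref{apriori}), the functions $w^{h'}-g$ are uniformly bounded on $\Omega$. Along a sequence $h'\to0$ they converge weakly$^*$ in $L^\infty(\Omega)$ to a function $w-g$. For a test function, the adjoint of $L^p_{h'}$ converges uniformly to the adjoint of $L^p$. We may therefore pass to the limit in (\ref{osc}) and (\ref{super}). For every $z_0=(t_0,x_0)\in[0,T]\times K$ and $p\in F(x_0)$, we obtain in $B(z_0,2\eps)$
\[
|w-V(z_0)|\le A\ \text{ a.e.},\qquad L^pw+\ell\le0\ \text{ in the sense of distributions}.
\]
Let $\widetilde\varphi=w*\rho$. On $[0,T]\times K$ we have $|\widetilde\varphi-V|\le A$, and Lemma \ref{TRANS}(B) gives $L_h^p\widetilde\varphi(t,x)+\ell\le CA$ for $p\in F(x)$. Since $V(T,\cdot)=g$, backward induction in (\ref{DP}) gives
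\[
J_k(x)\le\widetilde\varphi(kh,x)+A+CA(N-k)h\le V(kh,x)+CG\,e_q(h).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{TRANS}]
In this proof the constants $C$ and $C_2$ do not depend on $q$ or on $C_1$. We take $C_1$ large compared with them. Put
\[
\delta=\frac{n\sqrt h}{\eps}=\frac{h^{1/(q+1)}}{C_1}.
\]
For large $C_1$ we then have
\begin{equation}\label{geom}
\sum_{k\ge1}(C\delta)^k\le1,\qquad\sum_{k>q}(C\delta)^k\le h .
\end{equation}

\emph{Step 1: derivatives of the mollifier.} Write $\rho=\psi^n/Z$, where $\psi=(1-|z|^2/\eps^2)_+$. Then $\rho\in C^{n-1}$. Since $\psi^n\ge1/4$ for $|z|\le\eps/\sqrt n$,
\begin{equation}\label{Z}
Z^{-1}\le Cn^{(m+1)/2}\eps^{-m-1}\le C\,2^n\eps^{-m-1}.
\end{equation}
Differentiate the product of $n$ factors $\psi$ along vectors $v_1,\dots,v_k$, where $1\le k\le n-1$. There are $n^k$ terms. In each of them at least $n-k$ factors are untouched, and each derivative contributes at most $2|v_i|/\eps$. Also $\psi^{n-k}\le\lambda^{-k}(\psi^n+\lambda^n)$ for every $\lambda>0$. Hence, in $B(0,\eps)$,
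\begin{equation}\label{der}
|\partial_{v_1}\cdots\partial_{v_k}\rho|\le\Big(\frac{2n}{\lambda\eps}\Big)^k|v_1|\cdots|v_k|\,\Big(\rho+\frac{\lambda^n}Z\Big).
\end{equation}
Take $\lambda=1/2$ and use (\ref{Z}). Subtracting a constant from $w$ does not change the derivatives of $\varphi$, so
\begin{equation}\label{derphi}
|\partial_{v_1}\cdots\partial_{v_k}\varphi|\le CA\,(4n/\eps)^k|v_1|\cdots|v_k|\qquad\text{in }B(z_0,\eps).
\end{equation}

\emph{Step 2: division of the symbols.} Let $\sigma_1,\dots,\sigma_d$ be the columns of $\sigma$. Consider the commuting operators
\[
D_0=h(\partial_t+b\cdot\nabla_x),\qquad D_i=\sqrt h\,\sigma_i\cdot\nabla_x,\qquad S=\tfrac12\sum_{i=1}^dD_i^2 .
\]
Then $hL^p=D_0+S$. We work with power series in the variables $D_0,\dots,D_d$, and write $[\,\cdot\,]_q$ for truncation at total degree $q$. Only polynomials will be applied to functions.

Call a series \emph{moderate} if, for every $k$, the absolute values of its coefficients of degree $k$ sum to at most $C^{k+1}$. Truncations of moderate series are moderate. So are the sum and the product of two of them, with a larger $C$. The Taylor series of $hL_h^p$ is the moderate series
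\[
\mathcal E=\E\exp\Big(D_0+\sum_i\xi_iD_i\Big)-1 .
\]

Let $\hat\xi=O\xi$, where $O$ is a uniformly distributed orthogonal matrix independent of $\xi$. Let $\widehat{\mathcal E}$ be the corresponding series. Isotropy gives $[\mathcal E]_q=[\widehat{\mathcal E}]_q$. Since the law of $\hat\xi$ is invariant under orthogonal maps,
\[
\widehat{\mathcal E}=e^{D_0}\beta(S)-1,\qquad \beta(s)=\sum_{k\ge0}\frac{\E\hat\xi_1^{2k}}{(2k)!}(2s)^k=1+s+O(s^2).
\]
Here $\E\hat\xi_1^{2k}\le M^{2k}$. We can now write
\begin{equation}\label{div}
\widehat{\mathcal E}=(D_0+S)H+D_0^2H_1,
\end{equation}
where
\[
H=e^{D_0}\,\frac{\beta(S)-\beta(-D_0)}{S+D_0},\qquad H_1=\frac{e^{D_0}\beta(-D_0)-1}{D_0^2}.
\]
Both $H$ and $H_1$ are entire functions of $D_0,\dots,D_d$. We have $H(0)=1$, and $|H|\le C$ on the unit polydisc. Thus $|H|\ge1/2$ on a polydisc of radius $1/C$. By Cauchy's inequalities, $H$ and $1/H$ are moderate. We put
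\[
Q_1=[1/H]_q,\qquad Q_2=[H]_q .
\]

\emph{Step 3: comparison of the operators.} The polynomials
\[
D_0+S-Q_1[\mathcal E]_q\qquad\text{and}\qquad[\mathcal E]_q-Q_2(D_0+S)
\]
are moderate, and their degrees are at most $2q$. By (\ref{div}), each of their monomials has degree greater than $q$ or is divisible by $D_0^2$.

By (\ref{derphi}), a monomial of degree $k\ge1$ applied to $\varphi$ is bounded by $A(C\delta)^k$. If it is divisible by $D_0^2$, the bound improves to $Ah(C\delta)^k$. In view of (\ref{geom}), each of the two polynomials applied to $\varphi$ is bounded by $CAh$.

Next let $Q=1$ or $Q=Q_1$, and expand $Q\varphi$ to order $q$ along the increment $(h,\Delta(p))$. This increment has length at most $R\sqrt h<\eps$. The remainder involves derivatives of $\varphi$ of orders between $q+1$ and $2q+1=n-1$. So (\ref{derphi}) and (\ref{geom}) give
\[
\big|hL_h^pQ\varphi(z_0)-[\mathcal E]_qQ\varphi(z_0)\big|\le CAh .
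\]
Combining these bounds and dividing by $h$, we obtain
\begin{equation}\label{comp}
|L^p\varphi(z_0)-L_h^pQ_1\varphi(z_0)|\le CA,\qquad|L_h^p\varphi(z_0)-L^pQ_2\varphi(z_0)|\le CA .
\end{equation}

\emph{Step 4: the corrected mollifiers.} Let $Q$ be $Q_1$ or $Q_2$. Its constant term is $1$, so $\int Q\rho=1$. Apply (\ref{der}) with $\lambda=C_2\delta$. For $C_2$ large enough,
\[
|Q\rho-\rho|\le\sum_{k\ge1}(C/C_2)^k\Big(\rho+\frac{\lambda^n}Z\Big)\le\rho+\frac{\lambda^n}Z .
\]
If $C_1\ge2C_2$, then $(2\lambda)^n\le h$. By (\ref{Z}) we conclude that
\begin{equation}\label{pos}
Q\rho\ge-\lambda^n/Z\ge-Ch\,\eps^{-m-1}.
\end{equation}

\emph{Step 5: conclusion.} In case (A) let $\mu=-(L_h^pw+\ell)$ and $Q=Q_1$. In case (B) let $\mu=-(L^pw+\ell)$ and $Q=Q_2$. In both cases $\mu$ is a nonnegative measure on $B(z_0,\eps)$, and
\begin{equation}\label{mass}
\mu(B(z_0,\eps))\le CA\,\eps^{m+1}/h .
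\end{equation}
In case (A) this holds because $|L_h^pw|\le2A/h$ a.e.\ and $A\ge h$. In case (B), test with a cut-off function supported in $B(z_0,2\eps)$. This gives the bound $C(A\eps^{-2}+1)\eps^{m+1}$, and $\eps^2\ge h$.

The function $Q\rho$ is $C^2$, vanishes outside $B(0,\eps)$ and has integral $1$. Hence $-(\mu*Q\rho)(z_0)$ equals $L_h^pQ_1\varphi(z_0)+\ell$ in case (A), and $L^pQ_2\varphi(z_0)+\ell$ in case (B). By (\ref{pos}) and (\ref{mass}) it is at most $CA$. Both assertions now follow from (\ref{comp}).
\end{proof}

\section{Optimality of the Order and Role of the Hypotheses}\label{s:opt}

\begin{prop}\label{LOW}
Let $m=1$, $T=1$, $K=[0,\infty)$ and $g=0$. Let $F(x)$ consist of the diffusion $(0,(1,0,\dots,0),0)$ and the push $(1,0,-\tanh x)$. Then (H1) and (H2) hold, and $V\equiv0$. For every disturbance satisfying (H3) and all small $h$,
\[
J_0(0)\le-\sqrt h/C .
\]
\end{prop}

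\begin{proof}
The hypotheses are clear, with $c(x)=-x$. All rewards are nonpositive. The sticky Brownian motion
\[
dX=1_{\{X=0\}}\,ds+1_{\{X>0\}}\,dW
\]
exists as a weak solution in $K$ \cite{EP}. It is admissible and has reward $0$. So $V\equiv0$.

Consider an admissible chain from $0$, and let $P$ be $h$ times its number of pushes. Then $x_N\ge0$, and
\[
\E x_N=\E P,\qquad \E x_N^2\ge1-\E P,\qquad \E x_N^4\le C .
\]
H\"older's inequality $\E x_N^2\le(\E x_N)^{2/3}(\E x_N^4)^{1/3}$ gives $\E P\ge1/C$.

Let $-a$ be the essential infimum of $\xi_1$. From $\E[(\xi_1+a)(M-\xi_1)]\ge0$ we get $a\ge1/M$. So only the push is admissible on $[0,s)$, where $s=\sqrt h/M$. Each stay in $[0,s/2)$ lasts at most $s/(2h)+1$ steps. Unless the horizon intervenes, it is followed by at least $s/(2h)-1$ pushes from points of $[s/2,s)$.

For small $h$ the first number is at most twice the second. Hence the time spent pushing from points $x\ge s/2$ is at least $(P-s)/3$. The expected reward is therefore at most $-\tanh(s/2)(\E P-s)/3$.
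\end{proof}

In this example $J_{N-1}$ jumps at $x=a\sqrt h$. So Theorem \ref{LIP} would be false without an additive term.

\begin{oss}
\emph{Theorem \ref{LIP} fails for a merely Lipschitz utility.} Take $m=2$, $d=1$, $K=\{x_1\ge0\}$, $\ell=0$ and $g=|x_2|$. Let the two controls be $(b,\sigma)=(e_1,0)$ and $(-e_1,e_2)$, where $e_1,e_2$ is the standard basis. Start from $(x_1,0)$ at time $T-s$, with $0\le x_1\le s$. The constraint bounds the quadratic variation of the second coordinate by $(s+x_1)/2$, and a constant relaxed control attains this bound. Thus
\[
V(T-s,x_1,0)=\sqrt{(s+x_1)/\pi}.
\]
This is not Lipschitz in $x_1$ uniformly in $s$. By Corollary \ref{COR}(iii), the estimate of Theorem \ref{LIP} cannot hold with a constant independent of $h$.
\end{oss}

\begin{oss}
\emph{In (H2) it is not enough that the noise be tangent to the boundary.} Let $K$ be the unit disc and $d=1$. Take the single control $b=-x$, $\sigma=(-x_2,x_1)$. In continuous time $d|X|^2=-|X|^2ds$, so the process moves strictly inward. One discrete step multiplies $|x|^2$ by $(1-h)^2+h\xi^2$. Let $\xi$ take the values $\pm\sqrt3$ with probability $1/6$ each, and $0$ otherwise. With positive probability, every factor equals $1+h+h^2$. For $|x|>e^{-T/2}$ and small $h$, there is then no admissible control law from $x$.
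\end{oss}

\section{An Application to a Financial Problem}\label{s:fin}

We consider a frictionless variant of the asset-liability model of \cite{PS}, to which we add a solvency constraint. A company has a liability growing at a guaranteed rate $\gamma$. It invests in a bond with rate $r_0>\gamma$, and in a stock with excess return $\mu_0$ and volatility $\sigma_0>0$.

Let $x$ be the logarithm of the ratio of assets to liabilities, and $u$ the fraction of the assets held in the stock. Then
\[
b(u)=r_0-\gamma+\mu_0u-\tfrac12\sigma_0^2u^2,\qquad\sigma(u)=\sigma_0u,\qquad\ell=0 .
\]
The regulator requires solvency, that is $x\ge0$. It also imposes $0\le u\le\bar u(x)$, where $\bar u:[0,\infty)\to[0,1]$ is Lipschitz and $\bar u(0)>0$. In the binomial model $\xi=\pm1$, the admissible fractions are
\[
U_h(x)=\big\{u\in[0,\bar u(x)]:\ x+hb(u)-\sqrt h\,\sigma_0u\ge0\big\}.
\]
At $x=0$ they are $O(\sqrt h)$, while at a distance of order $\sqrt h$ the whole interval $[0,\bar u(x)]$ is admissible. So the $d_H$-Lipschitz constant of $U_h$ is at least of order $h^{-1/2}$. The product estimate of \cite{PS} contains this constant once for each of the $N$ steps.

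\begin{prop}
In this model, let $g$ have a bounded Lipschitz derivative. There is a constant $C'$, independent of $h$, such that for all small $h$, all $k$ and all $x,x'\ge0$,
\[
|J_k(x)-J_k(x')|\le C'\big(|x-x'|+\sqrt h\big),\qquad|J_k(x)-V(kh,x)|\le C'\sqrt h\log(1/h),
\]
where $V$ is the relaxed value (\ref{V}). The second bound also holds for the grid algorithm, if the mesh is at most $\min(1,r_0-\gamma)\,h/2$.
\end{prop}

\begin{proof}
Hypotheses (H1) and (H3) are immediate. The control $u=0$ has no noise and has drift $r_0-\gamma$. So (H2) holds with $c(x)=-x$ and $\eta=\min(1,r_0-\gamma)$. The disturbance is scalar and symmetric. We conclude by Theorem \ref{LIP} and Corollary \ref{COR}(i),(ii).
\end{proof}

The utility need not be concave. With the proportional transaction costs of \cite{PS}, the natural limit is a singular control problem, which our hypotheses do not cover.

\end{document}
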